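# When Rollover Is the Optimal Flat-Fee Data Contract with Time Flexibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile data provider can offer time flexibility by lengthening the period after which unused data is cleared, by rolling unused data over, or by any other rule that links the months. Earlier work optimizes within a few fixed rules. We optimize over all flat-fee plans, including randomized and history-dependent ones. Each consumer has bounded i.i.d. monthly demand and privately knows its distribution, which may have any shape and has a continuously distributed level that raises it throughout its range. A unit of data has a common value, which exceeds its delivery cost by $\beta$. The provider also pays $\kappa$ per month for each unit it owes.

Under an explicit condition that demand levels are widely dispersed, we prove that rollover at one posted price per unit of allowance is optimal in the long run: no contract of any length earns more than its limiting profit. The price does not depend on the distribution of types. Without the condition, this contract is optimal up to $o(\sqrt\kappa)$, and its loss from the first best is asymptotically $\sqrt{2\kappa\beta}\,\mathbb E\sigma$, where $\sigma$ is the standard deviation of demand. If the data owed is instead limited to $b$, the smallest loss over long contracts is asymptotically $\beta\,\mathbb E[\sigma^2]\ln b/(2b)$, and capped rollover attains it. Menus of caps and periods lose at least order $\kappa^{1/3}$ and $b^{-1/2}$. For private valuations that are regular and independent of demand, capped rollover still has the optimal order of loss.

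## 1 Introduction

### 1.1 Background and Motivation

Demand for mobile data varies over time, so a monthly cap wastes data in some months and leaves demand unserved in others. A service provider (SP) can reduce both effects by offering time flexibility. Wei, Yu, Lok and Gao [1] proposed *period plans*, which pool the caps of $t$ months at a cost that grows with $t$. They priced these plans for consumers who share a mean demand and differ in variance, and left the joint design of period and cap for future work.

Behind that problem lies a more basic one: what form should time flexibility take? The SP could use long periods, rollover, borrowing, sliding windows, nested caps, throttling, or a rule that adapts to observed usage. Finding the best rule is difficult for two reasons. A consumer's private information is a whole distribution. He can also choose a plan meant for someone else and then distort his usage to exploit it.

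### 1.2 Key Results and Contributions

We keep the flat fees, independent monthly demands and linear valuation of [1]. We make the mean private as well as the variance, and replace normal demand by bounded demand of any shape (Assumption 1). To put a cost on an arbitrary plan, we measure its *liability*: the extra data a subscriber can expect because of his past usage. For a period plan with an ample cap, average liability grows linearly in $t$, like the cost used in the simulations of [1].

Our contributions are the following.

1. *Optimal Contract:* With a common valuation and a linear liability cost, we identify the optimal long-run profit exactly, provided that the dispersion condition (9) holds. Rollover at a posted price attains it. Without (9), the same contract is asymptotically optimal as the cost vanishes (Theorem 1).
2. *Bounded Liability:* With a common valuation and a hard limit on liability, we find the smallest loss with its leading constant. Capped rollover attains it (Theorem 2).
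3. *Period Plans:* No choice of caps, periods and prices reaches the optimal order of loss (Theorem 3).
4. *Private Valuations:* If valuations are private, regular and independent of demand, capped rollover has the optimal order of loss and period plans do not (Theorem 4).

Table 1 lists the losses for long contracts as $\kappa\to0$ or $b\to\infty$. With a common valuation the benchmark is the first best. With private valuations it is the monopoly profit from a price per unit consumed.

**Table 1: Monthly profit loss**

| Valuation | Liability | Best plan (rollover) | Period plans |
|---|---|---|---|
| common | cost $\kappa$ | $(1+o(1))\sqrt{2\kappa\beta}\,\mathbb E\sigma$ | $\Omega(\kappa^{1/3})$ |
| common | limit $b$ | $(1+o(1))\,\beta\,\mathbb E[\sigma^2]\ln b/(2b)$ | $\Omega(b^{-1/2})$ |
| private | cost $\kappa$ | $\Theta(\kappa^{1/2})$ | $\Omega(\kappa^{1/3})$ |
| private | limit $b$ | $\Theta(b^{-1})$ | $\Omega(b^{-1/2})$ |

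The main step is an inequality that holds for every plan (Lemma 4). A plan can serve the same volume as rollover with less liability only by giving more data to consumers who demand more. That gift becomes an information rent.

### 1.3 Related Literature on Data Plans and Dynamic Contracts

Three lines of work are closest to this paper.

(1) *Time-flexible data plans.* Zheng and Joe-Wong [2] studied who benefits from rollover. Wang, Gao and Huang [3] ranked four rules that move data by at most one month. In [4] they optimized menus of caps under three of these rules, with overage fees and two-dimensional preferences but a common demand distribution. To our knowledge, no earlier work proves a rule optimal among all flat-fee plans when flexibility is costly and demand distributions are private.

(2) *Dynamic mechanisms.* Our rent bound is an envelope argument in the tradition of [5], [6], [7]. Quotas and promised utilities can replace payments when distributions are known [8], [9], and Malenko [10] shows that a replenished account is optimal in capital budgeting. Describing a mechanism by the excess of utility over its infimum across histories is an idea of Mirrokni *et al.* [11], whose model has known distributions and usage-dependent payments. The principle that a capped claim is insensitive to private information comes from security design [12]. Frick, Iijima and Ishii [13] compare screening mechanisms by their rates of convergence to the first best, in a static setting.

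(3) *Queues and inventories.* A rollover balance is a reflected random walk. We use Spitzer's identity [14], Kingman's moment and exponential arguments [15], and effective capacity [16]. Choosing the best allowance for a known consumer is the constant-order problem of lost-sales inventory theory. There, constant orders are nearly optimal because long lead times make feedback useless [17]. Here feedback is available, but it costs information rent.

Section 2 gives the model and Section 3 derives the optimal contract. Section 4 treats bounded liability. Section 5 compares rollover with period plans, and Section 6 concludes. Proofs not given in the text are in the appendices.

## 2 System Model

### 2.1 Service Provider Modeling

A contract lasts $N$ months. In month $n$ the consumer sees his demand $X_n$ and sends a request. The SP delivers a volume $y_n\ge0$ and may send a message. The public history $h_n$ records all requests, volumes and messages so far. A *plan* is any rule, possibly randomized, that determines the SP's response from $h_{n-1}$ and the current request. It is sold for a monthly fee $\pi$ that does not depend on usage.

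In the following two families, the consumer may draw any amount up to what is available.

- A *period plan* $(q,t)$, with $t$ dividing $N$, grants $tq$ units for each block of $t$ months and then clears the remainder.
- A *rollover plan* with allowance $r$ and cap $b\in(0,\infty]$ makes $B_{n-1}+r$ available in month $n$. Its balance satisfies $B_0=0$ and $B_n=\min\{b,B_{n-1}+r-y_n\}$. It is *uncapped* if $b=\infty$.

The SP's monthly cost is $cY+\kappa W$, where $c\ge0$, $Y$ is the expected monthly volume delivered, and $W$ is the average liability defined below.

### 2.2 Consumer Modeling

A consumer's demands are i.i.d. with distribution function $F$, mean $\mu$ and variance $\sigma^2>0$. They lie in an interval $[x_{\min},x_{\min}+D]\subset[0,\infty)$ that may depend on $F$. Write $S_t=X_1+\dots+X_t$. The useful volume in month $n$ is $u_n=\min\{X_n,y_n\}$. Each useful unit is worth $\alpha>c$, and we put $\beta=\alpha-c$. The valuation $\alpha$ is common until Section 5.2.

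Fix a plan $P$. Let $J_n(h)$ be the largest expected useful volume in months $n+1,\dots,N$ after history $h$. Then $J_N=0$ and

$$J_{n-1}(h)=\int H_n(x;h)\,dF(x),\qquad H_n(x;h)=\sup_z\mathbb E\big[\min\{x,y_n\}+J_n(h_n)\mid h,z\big],\tag{1}$$

where $z$ ranges over requests. We take all spaces and rules to be Borel, so that $J_n$ is universally measurable and (1) holds [18, Ch. 8]. The monthly useful volume is $V=V(F,P)=J_0/N$, and the unserved demand is $\ell=\mu-V$.

**Definition 1 (Liability).** Let $\underline J_n$ be the infimum of $J_n$ over the histories of length $n$ that the plan admits. The liability and its average are
$$w_n=J_n(h_n)-\underline J_n,\qquad W=\frac1N\sum_{n=1}^N\mathbb E w_n .$$

Thus $w_n\ge0$ and $w_0=w_N=0$. Monthly and unlimited plans have no liability. A period plan whose cap covers all demand has $W=\mu(t-1)/2$. For rollover, liability is at most the balance.

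**Proposition 1.** *In a rollover plan it is optimal to draw $\min\{X_n,B_{n-1}+r\}$ every month, and $w_n\le B_n$.*

We call this usage *greedy*. Our guarantees for rollover charge the SP for the whole balance, so the theorems also hold for any larger liability measure that equals the balance on rollover plans.

A consumer's type is a pair $(\theta,\omega)$ that determines $F$. The *level* $\theta$ is a real number. The *shape* $\omega$ ranges over an arbitrary measurable space. Both are private.

**Assumption 1.** *Over the population, $\mathbb E[\mu+D^2]<\infty$. Given $\omega$, the level has a positive density $g$ on an interval, with distribution function $G$, and $F_\theta(x)$ is nonincreasing in $\theta$. There is a measurable $a=a(\theta,\omega)>0$ such that, for all $\theta'>\theta$ close enough to $\theta$ and all $x$,*
$$F_\theta(x)-F_{\theta'}(x)\ge a\,(\theta'-\theta)\,F_\theta(x)\big(1-F_\theta(x)\big).\tag{2}$$

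For example, let $\omega$ be the law of a variable $\xi$ that lies in $[\xi_0,\xi_1]$ and has density at least $f_0>0$ there. Since $F(1-F)\le1/4$, the demand $\theta+\xi$ satisfies (2) with $a=4f_0$. If $\xi_0>0$, the demand $\theta\xi$ satisfies it with $a=4f_0\xi_0/\theta$.

The *dispersion index* of a type is
$$\rho=a\,\frac{1-G(\theta\mid\omega)}{g(\theta\mid\omega)} .$$
It is positive almost surely. It is large when differences between consumers are large compared with one consumer's monthly fluctuation.

### 2.3 Contract Formulation

A contract assigns to each type $\tau$, measurably, a plan $P_\tau$, a fee $\pi_\tau$ and a usage strategy that attains $V(F_\tau,P_\tau)$. The type's utility is $U(\tau)=\alpha V(F_\tau,P_\tau)-\pi_\tau$.

**Definition 2 (IC constraint).** $U(\tau)\ge\alpha V(F_\tau,P_{\tau'})-\pi_{\tau'}$ for all $\tau,\tau'$.

**Definition 3 (IR constraint).** $U(\tau)\ge0$ for all $\tau$.

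A contract is *feasible* if it satisfies both incentive compatibility (IC) and individual rationality (IR). Since $V$ optimizes over usage strategies, IC covers joint deviations in plan and usage. A posted price list defines a feasible contract by letting each type buy a best item or nothing.

**Problem 1.** Maximize $\Pi=\mathbb E[\pi-cY-\kappa W]$ over feasible contracts.

Since $Y\ge V$, every contract satisfies
$$\Pi\le\mathbb E[\beta V-\kappa W-U].\tag{3}$$
An SP that knew the types would sell unlimited plans at fee $\alpha\mu$ and earn the first best, $\beta\,\mathbb E\mu$. We call $\beta\,\mathbb E\mu-\Pi$ the *loss*.

## 3 Contract Feasibility and Optimality

We first derive constraints that hold for all plans, and then show that rollover attains the resulting bound.

### 3.1 Feasibility

Fix a type, a plan and an optimal usage strategy. Let $\mathcal F_n$ contain the demands and the play through month $n$, and write $H_n(x)$ for $H_n(x;h_{n-1})$. The first lemma shows that every plan behaves like an account with deterministic deposits and mean-zero adjustments.

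**Lemma 1.** *Let $v_n=\underline J_{n-1}-\underline J_n$ and $\zeta_n=u_n+J_n(h_n)-J_{n-1}(h_{n-1})$. Then $\sum_nv_n=NV$ and*
$$w_n-w_{n-1}\ge v_n-X_n+\zeta_n,\qquad \mathbb E[\zeta_n\mid\mathcal F_{n-1},X_n]=H_n(X_n)-\int H_n\,dF.\tag{4}$$

*Proof.* The sum telescopes, and $w_n-w_{n-1}=v_n-u_n+\zeta_n$ with $u_n\le X_n$. By (1), the second relation holds with "$\le$", and its right side has mean zero. Optimality gives $\sum_n\mathbb E\zeta_n=\mathbb E\sum_nu_n-J_0=0$, which forces equality almost surely. ∎

By (1), $H_n$ is nondecreasing and 1-Lipschitz. Define the *sensitivity* $\gamma$ by
$$\gamma_n=\int H_n'(x)F(x)\big(1-F(x)\big)\,dx,\qquad\gamma=\frac1N\sum_{n=1}^N\mathbb E\gamma_n .$$
It measures how much extra demand increases the total useful volume. If a function $\psi$ varies by at most $K$ on the demand interval, then for each fixed history
$$|\operatorname{Cov}(\psi(X),H_n(X))|\le K\gamma_n.\tag{5}$$
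Indeed, the covariance equals $\int H_n'(x)\operatorname{Cov}(\psi(X),\mathbf 1\{X>x\})\,dx$. The inner covariance is $F(x)(1-F(x))$ times the difference of two conditional means of $\psi$.

Sensitivity is costly because heavier consumers can imitate lighter ones.

**Lemma 2.** *Under Assumption 1, every feasible contract has $\mathbb EU\ge\alpha\,\mathbb E[\rho\gamma]$. Hence*
$$\Pi\le\mathbb E[\beta V-\kappa W-\alpha\rho\gamma].\tag{6}$$

Next we compare an arbitrary plan with uncapped rollover. For real $r<\mu$, the steady-state mean balance is
$$L(r)=\mathbb E\sup_{t\ge0}(tr-S_t)=\sum_{t\ge1}\frac{\mathbb E(tr-S_t)^+}{t}.$$
The second equality is Spitzer's identity [14]. Its $t$-th term is the monthly data wasted by the period plan $(r,t)$. The function $L$ is convex and nondecreasing, and it vanishes for $r\le x_{\min}$. It obeys the following standard bounds of Kingman's type.

**Lemma 3.** *With $\delta=\mu-r>0$, we have $\ \dfrac{\sigma^2}{2\delta}-\dfrac D2\le L(r)\le\dfrac{\sigma^2}{2\delta}$.*

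We can now state the main inequality. It has no error term in $N$.

**Lemma 4.** *For every plan of any length, every optimal usage strategy, every $r<\mu$ and every subgradient $\lambda$ of $L$ at $r$,*
$$W\ge L(r)+\lambda(V-r)-\frac{2D}{\mu-r}\,\gamma.\tag{7}$$

*Proof.* Put $\delta=\mu-r$. If $r<x_{\min}$, then $L(r)=\lambda=0$ and (7) is trivial. So let $r\ge x_{\min}$.

Extend the demands to a two-sided i.i.d. sequence, with the added terms independent of the play. Run a stationary reference account on these demands:
$$\bar B_n=\sup_{t\ge0}\sum_{k=n-t+1}^n(r-X_k)=(\bar B_{n-1}+r-X_n)^+ .$$
Let $R_n=\min\{j\ge0:\bar B_{n+j}=0\}$ be the time until it is next empty. We use the $R_n$ as multipliers for (4).

*Step I: the mean time to empty.* Let $T(u)$ be the expected first time $j\ge0$ at which $u+jr-S_j\le0$. It is nondecreasing. Each step of the walk falls by at most $D$, so Wald's identity gives $T(u)\le(u+D)/\delta$. In particular, $\mathbb ER_0=\mathbb ET(\bar B_0)<\infty$. A walk that has fallen by $D$ from $u+D$ is at or below $u$. Hence
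$$T(u+D)-T(u)\le T(D)\le2D/\delta .$$

*Step II: two identities.* A positive balance is the sum of the increments since the account was last empty:
$$\bar B_0=\sum_{k\le0}(r-X_k)\,\mathbf 1\{\bar B_k>0,\dots,\bar B_0>0\}.$$
Take expectations and shift each term by $-k$. This gives $L(r)=\mathbb E[(r-X_0)R_0]$. Now replace $r$ by $r'<\mu$ in the sum while keeping the indicators. The result is at most the reference balance for $r'$. Thus $L(r')\ge L(r)+(r'-r)\mathbb ER_0$, and $\lambda(r):=\mathbb ER_0$ is a subgradient at $r$.

*Step III: the adjustments.* Given everything up to month $n$, the mean of $R_n$ is $T(\bar B_n)$. For fixed $\bar B_{n-1}$, the function $x\mapsto T((\bar B_{n-1}+r-x)^+)$ varies by at most $2D/\delta$ on the demand interval. By (4) and (5),
$$\mathbb E[R_n\zeta_n]=\mathbb E[T(\bar B_n)\zeta_n]\ge-\frac{2D}\delta\,\mathbb E\gamma_n .$$

*Step IV: summation by parts.* We have $R_n\ge0$, $R_n-R_{n+1}\le1$, $w_n\ge0$ and $w_0=w_N=0$. Therefore
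$$\sum_{n=1}^Nw_n\ge\sum_{n=1}^Nw_n(R_n-R_{n+1})=\sum_{n=1}^NR_n(w_n-w_{n-1})\ge\sum_{n=1}^NR_n\big[(r-X_n)+(v_n-r)+\zeta_n\big].$$
The $v_n$ are deterministic and sum to $NV$. Taking expectations and dividing by $N$ gives (7) for $\lambda=\lambda(r)$.

Finally, apply this inequality at $r'$ and let $r'$ tend to $r$ from each side. This gives (7) for both one-sided derivatives of $L$, and convex combinations give all subgradients. ∎

A simple consequence is that the variance of demand must be absorbed by unserved demand, liability or sensitivity.

**Corollary 1.** *Every plan satisfies $\sigma^2\le\ell\,(2W+D)+4D\gamma$.*

*Proof.* For $r<V$, drop the nonnegative term $\lambda(V-r)$ from (7), apply Lemma 3 and multiply by $2(\mu-r)$. Then let $r\uparrow V$. ∎

### 3.2 Optimality

Let $\kappa>0$ and $\Lambda=\beta/\kappa$. For each type define
$$\phi=\max_{r<\mu}\,[\beta r-\kappa L(r)],\qquad\text{and let}\quad\Pi^*=\mathbb E\phi .$$
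By Lemma 3 the maximum is attained. Let $r^*\in[x_{\min},\mu)$ be the smallest maximizer. Then $\Lambda$ is a subgradient of $L$ at $r^*$, that is,
$$\sum_{t\ge1}\mathbb P(S_t<tr^*)\le\Lambda\le\sum_{t\ge1}\mathbb P(S_t\le tr^*).$$
The minimum of $\beta\delta+\kappa\sigma^2/(2\delta)$ over $\delta>0$ is $\sigma\sqrt{2\kappa\beta}$. So Lemma 3 also gives
$$\sigma\sqrt{2\kappa\beta}-\frac{\kappa D}2\le\beta\mu-\phi\le\sigma\sqrt{2\kappa\beta}.\tag{8}$$

A type satisfies the *dispersion condition* if
$$\alpha\rho\ge\frac{2\kappa D}{\mu-r^*}.\tag{9}$$
By (8), $\kappa L(r^*)\le\sigma\sqrt{2\kappa\beta}$. With the lower bound in Lemma 3, this shows that (9) holds whenever
$$\alpha\rho\ge4\frac D\sigma\sqrt{2\kappa\beta}+2\kappa\frac{D^2}{\sigma^2}.\tag{10}$$

**Theorem 1 (Optimal contract).** *Suppose Assumption 1 holds.*

*(a) For $N>\Lambda$, offer every uncapped rollover plan $r\ge0$, with greedy usage, at the monthly fee*
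$$\pi(r)=\alpha\Big(1-\frac\Lambda N\Big)r .$$
*This contract earns at least $\Pi^*-\alpha\Lambda\,\mathbb E\mu/(N-\Lambda)$, however consumers break ties between allowances.*

*(b) If (9) holds for almost every type, then no feasible contract of any length earns more than $\Pi^*$.*

*(c) In general, every feasible contract of any length earns at most*
$$\Pi^*+\sqrt{2\kappa\beta}\;\mathbb E\big[\sigma\,\mathbf 1\{(9)\text{ fails}\}\big],$$
*and the last term is $o(\sqrt\kappa)$ as $\kappa\to0$.*

*Proof.* (a) Under greedy usage, $\mathbb EB_n=L_n(r):=\mathbb E\max_{0\le t\le n}(tr-S_t)$, which is nondecreasing in $n$. Every unit is used except the final balance, so $V=r-L_N(r)/N$. The consumer's utility is therefore
$$\alpha V-\pi(r)=\frac{\alpha}{\kappa N}\,[\beta r-\kappa L_N(r)].$$
This is zero at $r=0$, and $L_N(r)\ge N(r-\mu)$. So a best allowance $\hat r$ exists, and $\hat r\le N\mu/(N-\Lambda)$. Since $L_N(r^*)\le L(r^*)$, the bracket is at least $\phi$ at $\hat r$.

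We also have $Y\le\hat r$, and $W\le L_N(\hat r)$ by Proposition 1. The profit from this consumer is thus at least
$$\beta\hat r-\kappa L_N(\hat r)-\frac{\alpha\Lambda\hat r}N\ge\phi-\frac{\alpha\Lambda\mu}{N-\Lambda}.$$

(b) Apply Lemma 4 with $r=r^*$ and $\lambda=\Lambda$, and multiply by $\kappa$:
$$\beta V-\kappa W\le\phi+\frac{2\kappa D}{\mu-r^*}\,\gamma .$$
Under (9), the integrand in (6) is at most $\phi$.

(c) Where (9) fails, the integrand in (6) is at most $\beta\mu\le\phi+\sigma\sqrt{2\kappa\beta}$. Almost every type satisfies (10) once $\kappa$ is small enough. Dominated convergence gives the last claim. ∎

The consumer bears none of the SP's liability cost, but he forfeits his balance when the contract ends. The discount $\Lambda/N$ makes him weigh that forfeit exactly as the SP weighs liability. This is why one price sorts types of any dimension.

**Example.** Consider a two-dimensional market with private mean and variance. Let demand be uniform on $[\theta,\theta+\sqrt{12}\,\sigma]$. Let $\sigma$ have any distribution with finite second moment, and let $\theta$ given $\sigma$ be exponential with mean $m\sigma$. Then $\rho=4m/\sqrt{12}$, and (10) holds if
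$$m\ge17\sqrt{\kappa/\alpha}+21\,\kappa/\alpha .$$
For $\kappa/\alpha=0.01$, any $m\ge2$ suffices. If also $c=0$, then (8) places the optimal long-run loss between $0.124\,\alpha\mathbb E\sigma$ and $0.142\,\alpha\mathbb E\sigma$.

Some dispersion is necessary: if the mean is known, an unlimited plan earns the first best. Condition (9) typically fails near the top of a bounded range of levels, and part (c) covers that case.

## 4 Bounded Liability with Capped Rollover

### 4.1 Contract Formulation

An SP that reserves capacity for the worst case cares about the largest liability rather than its average. In the *bounded model* we set $\kappa=0$ and require $w_n\le b$ almost surely, for every month and for every type under his own contract item. By Proposition 1, rollover with cap $b$ meets this requirement.

For $s>0$, define the effective capacity $r_s$ and its distance from the mean:
$$r_s=-\frac1s\ln\mathbb Ee^{-sX},\qquad d_s=\mu-r_s .$$
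Hoeffding's lemma and a Taylor expansion give
$$0\le d_s\le sD^2/8,\qquad d_s/s\to\sigma^2/2\quad(s\to0).\tag{11}$$

### 4.2 Contract Optimization

The first lemma limits what any plan can serve. The second shows how much allowance a consumer buys under capped rollover.

**Lemma 5.** *If $w_n\le b$ almost surely for all $n$, then for every $s>0$,*
$$V\le r_s+e^{sb}(e^{sD}-1)\,\gamma .$$

**Lemma 6.** *Suppose rollover plans with cap $b$ are sold at fee $(1-\varepsilon)\alpha r$, where $0<\varepsilon<1$. A best allowance exists, and every best allowance $\hat r$ satisfies, for all $s>0$,*
$$\hat r\ge\mu-d_s-\frac1\varepsilon\left[\frac{d_s+b/N}{e^{sb}-1}+\frac bN\right].$$

**Theorem 2 (Sharp loss under bounded liability).** *Suppose Assumption 1 holds, and let $b\to\infty$ in the bounded model. Every feasible contract of any length loses at least*
$$(1-o(1))\,\frac{\beta\,\mathbb E[\sigma^2]}2\cdot\frac{\ln b}b .$$
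*For $N\ge b^3$, rollover with cap $b$ at fee $\alpha(1-1/b)r$ loses at most this expression with $1+o(1)$ in place of $1-o(1)$. Both error terms are uniform in $N$.*

*Proof.* For the first claim take $s=(\ln b-2\ln\ln b)/b$. Let $A_b$ be the set of types with $\beta e^{sb}(e^{sD}-1)\le\alpha\rho$. For each type the left side tends to zero, so almost every type lies in $A_b$ for all large $b$.

By Lemma 5, the integrand in (6) is at most $\beta r_s$ on $A_b$. Elsewhere it is at most $\beta\mu$. The loss is thus at least $\beta\,\mathbb E[d_s\mathbf 1_{A_b}]$. Fatou's lemma and (11) give the claim.

For the second claim use Lemma 6 with $\varepsilon=1/b$ and $s=(\ln b+\ln\ln b)/b$. It gives
$$\hat r\ge\mu-(1+o(1))\,d_s-O(1/b),$$
uniformly in the type and in $N\ge b^3$. The profit from a consumer is at least $(\beta-\alpha/b)\hat r$. By (11) and dominated convergence, $\mathbb Ed_s=(1+o(1))\,s\,\mathbb E[\sigma^2]/2$. ∎

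## 5 Performance Comparison

A *period contract* is a feasible contract whose items are period plans. Its caps, periods and fees are unrestricted. The next lemma shows why such contracts do worse: their unserved demand falls at best as the inverse square root of liability.

**Lemma 7.** *Under Assumption 1 there are a set $\mathcal T$ of demand types of positive probability and constants $\rho_0,\gamma_0,C_0>0$, independent of $N$, $\kappa$ and $b$, with the following properties. On $\mathcal T$ we have $\rho\ge\rho_0$. If a type in $\mathcal T$ has $\gamma\le\gamma_0$, then*
$$\ell\ge\frac{C_0}{1+W}\ \text{ for every plan},\qquad\ell\ge\frac{C_0}{\sqrt{1+W}}\ \text{ for every period plan}.$$

We combine it with two elementary bounds, valid for $A>0$ and $W\ge0$:
$$\frac A{1+W}+\kappa W\ge2\sqrt{A\kappa}-\kappa,\qquad\frac A{\sqrt{1+W}}+\kappa W\ge A^{2/3}\kappa^{1/3}-\kappa.\tag{12}$$

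### 5.1 Common Valuation

**Theorem 3.** *Under Assumption 1 there is $C>0$ such that every period contract, of any length, loses at least $C\kappa^{1/3}$ for all small $\kappa$. In the bounded model it loses at least $Cb^{-1/2}$ for all large $b$.*

*Proof.* By (6), the loss is at least $\mathbb E[\beta\ell+\kappa W+\alpha\rho\gamma]$, and the integrand is nonnegative. Consider a type in $\mathcal T$. If $\gamma>\gamma_0$, the integrand is at least $\alpha\rho_0\gamma_0$. Otherwise it is at least $\beta C_0/\sqrt{1+W}+\kappa W$. Now use (12), or $W\le b$ in the bounded model. ∎

In [1], one-month rollover is treated as a two-month period plan. Theorems 1–3 show that such an identification breaks down as flexibility grows. For long contracts, the best loss of period plans divided by that of rollover tends to infinity.

### 5.2 Private Valuation

Now let $\alpha$ be part of the private type, so that IC also covers misreports of $\alpha$.

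**Assumption 2.** *The valuation is independent of $(\theta,\omega)$. It has a continuous positive density $k$ on $[\alpha_0,\alpha_1]\subset(0,\infty)$, with distribution function $K$. The virtual value $\nu(\alpha)=\alpha-(1-K(\alpha))/k(\alpha)$ is strictly increasing, and $\nu(p)=c$ at an interior point $p$.*

We measure loss from $\Pi_0=(p-c)(1-K(p))\,\mathbb E\mu$, the profit from charging the monopoly price $p$ for each unit consumed.

**Theorem 4.** *Under Assumptions 1 and 2 there are $C,C'>0$ such that the following hold for all small $\kappa$.*

*(a) Every feasible contract of any length loses at least $C\sqrt\kappa$, and every period contract loses at least $C\kappa^{1/3}$.*

*(b) Rollover with cap $b=\kappa^{-1/2}$ at fee $pr$ loses at most $C'\sqrt\kappa$ when $N\ge b^3$.*

*In the bounded model, for all large $b$, the same three statements hold with $C/b$, $C/\sqrt b$ and $C'/b$, using rollover with cap $b$.*

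## 6 Conclusion

We optimized time flexibility over all flat-fee plans, for bounded i.i.d. demand with a private distribution. With a common valuation, a linear liability cost and dispersed demand levels, rollover at a posted price earns the optimal long-run profit. With bounded liability, capped rollover attains the optimal leading constant. Period plans lose polynomially more in both cases.

The guarantees for rollover require long contracts, and for private valuations we determined only the order of the loss. Open problems include the exact optimum for short contracts or private valuations, serially correlated demand, and strictly convex liability costs.

## References

[1] Y. Wei, J. Yu, T. M. Lok, and L. Gao, "A novel mobile data contract design with time flexibility," arXiv:1806.07308, 2018.

[2] L. Zheng and C. Joe-Wong, "Understanding rollover data," in *Proc. IEEE INFOCOM Workshop on Smart Data Pricing*, 2016.

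[3] Z. Wang, L. Gao, and J. Huang, "Exploring time flexibility in wireless data plans," arXiv:1808.10569, 2018.

[4] Z. Wang, L. Gao, and J. Huang, "Multi-cap optimization for wireless data plans with time flexibility," arXiv:1905.05922, 2019.

[5] R. B. Myerson, "Optimal auction design," *Mathematics of Operations Research*, vol. 6, 1981.

[6] P. Courty and H. Li, "Sequential screening," *Review of Economic Studies*, vol. 67, 2000.

[7] R. Boleslavsky and M. Said, "Progressive screening: Long-term contracting with a privately known stochastic process," *Review of Economic Studies*, vol. 80, 2013.

[8] M. O. Jackson and H. F. Sonnenschein, "Overcoming incentive constraints by linking decisions," *Econometrica*, vol. 75, 2007.

[9] M. Blanchard and P. Jaillet, "Near-optimal mechanisms for resource allocation without monetary transfers," arXiv:2408.10066, 2024.

[10] A. Malenko, "Optimal dynamic capital budgeting," *Review of Economic Studies*, vol. 86, 2019.

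[11] V. Mirrokni, R. Paes Leme, P. Tang, and S. Zuo, "Optimal dynamic mechanisms with ex-post IR via bank accounts," arXiv:1605.08840, 2016.

[12] P. DeMarzo and D. Duffie, "A liquidity-based model of security design," *Econometrica*, vol. 67, 1999.

[13] M. Frick, R. Iijima, and Y. Ishii, "Multidimensional screening with rich consumer data," working paper, 2024.

[14] F. Spitzer, "A combinatorial lemma and its application to probability theory," *Transactions of the American Mathematical Society*, vol. 82, 1956.

[15] J. F. C. Kingman, "Inequalities in the theory of queues," *Journal of the Royal Statistical Society B*, vol. 32, 1970.

[16] D. Wu and R. Negi, "Effective capacity: A wireless link model for support of quality of service," *IEEE Transactions on Wireless Communications*, vol. 2, 2003.

[17] L. Xin and D. A. Goldberg, "Optimality gap of constant-order policies decays exponentially in the lead time for lost sales models," *Operations Research*, vol. 64, 2016.

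[18] D. P. Bertsekas and S. E. Shreve, *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press, 1978.

## Appendix A: Proof of Proposition 1

The function $J_n$ depends only on the balance. We show by backward induction that it is nondecreasing and 1-Lipschitz. This is clear for $J_N=0$.

Suppose it holds for $J_n$, and let the balance be $B$ and the demand $x$. Drawing more than $x$ cannot help. For $y\le\min\{x,B+r\}$, the payoff $y+J_n(\min\{b,B+r-y\})$ is nondecreasing in $y$. So greedy usage is optimal, and it yields
$$\min\{x,B+r\}+J_n\big(\min\{b,(B+r-x)^+\}\big).$$
Only the first term varies with $B$ when $B+r<x$, and only the second when $B+r>x$. The sum is therefore nondecreasing and 1-Lipschitz in $B$, and so is its mean $J_{n-1}$.

It follows that $w_n\le J_n(B_n)-J_n(0)\le B_n$. ∎

## Appendix B: Proof of Lemma 2

Since $H_n$ is nondecreasing in $x$, backward induction in (1) shows that $V(F,P)$ cannot fall when demand becomes stochastically larger. Fix $\omega$. By IC and IR, $U$ is nondecreasing and nonnegative in $\theta$.

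Fix $\theta$, with distribution $F$ and plan $P$. For $0<\varepsilon<1$ put
$$F^\varepsilon=F-\varepsilon F(1-F)=(1-\varepsilon)F+\varepsilon F^2 .$$
The density of $F^\varepsilon$ with respect to $F$ lies in $[1-\varepsilon,1+\varepsilon]$. Let a consumer with demand $F^\varepsilon$ follow the usage strategy of type $\theta$. The law of the resulting play has density between $(1-\varepsilon)^N$ and $(1+\varepsilon)^N$ with respect to the original law. The conditional law of the play in month $n$, given $\mathcal F_{n-1}$ and $X_n$, is unchanged.

Keep $J_n$, $H_n$, $\zeta_n$ and $\gamma_n$ as defined for $F$. By (4) and integration by parts,
$$\mathbb E^\varepsilon\sum_nu_n-J_0=\sum_n\mathbb E^\varepsilon\!\int H_n\,d(F^\varepsilon-F)=\varepsilon\sum_n\mathbb E^\varepsilon\gamma_n\ge\varepsilon(1-\varepsilon)^NN\gamma .$$

Take $\theta'$ slightly above $\theta$ and $\varepsilon=a(\theta'-\theta)$. By (2), $F_{\theta'}$ is stochastically larger than $F^\varepsilon$. IC then gives
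$$U(\theta')\ge U(\theta)+\alpha\varepsilon(1-\varepsilon)^N\gamma .$$
Hence $U'\ge\alpha a\gamma$ wherever $U$ is differentiable, which is almost everywhere. A nondecreasing function grows by at least the integral of its derivative. With $U\ge0$ and Tonelli's theorem, this gives
$$\mathbb E[U\mid\omega]\ge\int U'\,(1-G)\,d\theta\ge\alpha\,\mathbb E[\rho\gamma\mid\omega].$$
Average over $\omega$ and use (3). ∎

## Appendix C: Proof of Lemma 3

The variable $\bar B=\sup_t(tr-S_t)$ has exponential tails, because the walk has bounded steps and negative drift. For an independent demand $X$, the variable $(\bar B+r-X)^+$ has the same law as $\bar B$.

Let $I=(X-r-\bar B)^+$. Comparing first moments gives $\mathbb EI=\delta$. Comparing second moments gives $\mathbb EI^2=\sigma^2+\delta^2-2\delta L(r)$. Hence
$$2\delta L(r)=\sigma^2-\operatorname{Var}I .$$
It remains to show that $\operatorname{Var}I\le D\delta$. If $r\ge x_{\min}$, this follows from $0\le I\le D$. Otherwise $\bar B=0$, and $\operatorname{Var}I=\sigma^2\le D(\mu-x_{\min})\le D\delta$. ∎

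## Appendix D: Proof of Lemma 5

Let $M_n=\mathbb Ee^{sw_n}\ge1$ and $Z=e^{s(w_{n-1}-X_n)}$, so that $\mathbb EZ=M_{n-1}e^{-sr_s}$. By (4), and Jensen's inequality under the weight $Z/\mathbb EZ$,
$$M_n\ge e^{sv_n}\,\mathbb E[Ze^{s\zeta_n}]\ge e^{sv_n}\,\mathbb EZ\,\exp\!\Big(s\,\frac{\mathbb E[Z\zeta_n]}{\mathbb EZ}\Big).$$
On the demand interval, $e^{-sx}$ varies by $e^{-s(x_{\min}+D)}(e^{sD}-1)\le e^{-sr_s}(e^{sD}-1)$. Using (4), (5) and $w_{n-1}\le b$, we get
$$\frac{\mathbb E[Z\zeta_n]}{\mathbb EZ}\ge-e^{sb}(e^{sD}-1)\,\mathbb E\gamma_n .$$
Therefore
$$\ln M_n-\ln M_{n-1}\ge s\big[v_n-r_s-e^{sb}(e^{sD}-1)\,\mathbb E\gamma_n\big].$$
Sum over $n$, using $M_0=M_N=1$ and $\sum_nv_n=NV$. ∎

## Appendix E: Proof of Lemma 6

Let $V(r)$ be the useful volume under allowance $r$. The utility $\alpha[\varepsilon r-(r-V(r))]$ is continuous, and it tends to $-\infty$ because $V\le\mu$. So a best allowance exists. Comparing $\hat r$ with $r_s$ and using $V(\hat r)\le\hat r$ gives
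$$\hat r\ge r_s-\frac{r_s-V(r_s)}\varepsilon.\tag{13}$$

Run the plan with allowance $r_s$ greedily, and put $Z_n=B_{n-1}+r_s-X_n$. The expected total unserved demand and forfeited data are
$$Q=\sum_n\mathbb E(-Z_n)^+,\qquad O=\sum_n\mathbb E(Z_n-b)^+ .$$
Counting the data granted gives $N(r_s-V(r_s))=O+\mathbb EB_N$. Hence $Q=Nd_s+O+\mathbb EB_N$.

The balance $B_n$ is $Z_n$ truncated to $[0,b]$. By convexity of the exponential,
$$e^{sB_n}-e^{sZ_n}\le s(-Z_n)^+-se^{sb}(Z_n-b)^+ .$$
By the definition of $r_s$, we have $\mathbb Ee^{sZ_n}=\mathbb Ee^{sB_{n-1}}$. Taking expectations and summing gives
$$0\le\mathbb Ee^{sB_N}-1\le s(Q-e^{sb}O).$$
Thus $O\le(Nd_s+b)/(e^{sb}-1)$. Substitute $r_s-V(r_s)\le(O+b)/N$ into (13). ∎

## Appendix F: Proof of Lemma 7

Choose $\rho_0>0$ so that $\mathcal T=\{\rho,\sigma,\mu,1/D\ge\rho_0\}$ has positive probability. Choose $\gamma_0>0$ no larger than $\sigma^2/(8D)$ and $\sigma^4/(4D^3)$ on $\mathcal T$. If $\gamma\le\gamma_0$, Corollary 1 gives $\ell\ge\sigma^2/(4W+2D)$. This proves the bound for all plans.

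Now consider a period plan $(q,t)$, and let $S$ be the demand in one period. An optimal strategy obtains useful volume $\min\{S,tq\}$ almost surely, since this is both an upper bound and attainable.

*Unserved demand.* The plan is deterministic, so $u_n+J_n(h_n)\le H_n(X_n)$ on every path. Lemma 1 then forces $\zeta_n=H_n(X_n)-\int H_n\,dF$ almost surely. As $H_n$ is 1-Lipschitz, (5) gives $\mathbb E\zeta_n^2\le D\,\mathbb E\gamma_n$. The $\zeta_n$ are orthogonal, and over a period they sum to $\min\{S,tq\}-tV$. Averaging over periods gives $\operatorname{Var}\min\{S,tq\}\le Dt\gamma$. Since $\mathbb E(S-tq)^+=t\ell$,
$$\mathbb E|S-t\mu|\le\sqrt{Dt\gamma}+2t\ell .$$
On the other hand, $\sigma^2\le D^2/4$ gives
$$\mathbb E(S-t\mu)^4\le t\sigma^2D^2+3t(t-1)\sigma^4\le t^2\sigma^2D^2 .$$
By Hölder's inequality, $\mathbb E|S-t\mu|\ge(t\sigma^2)^{3/2}/(t\sigma D)=\sqrt t\,\sigma^2/D$. For $\gamma\le\gamma_0$ we conclude that
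$$\ell\ge\frac{\sigma^2}{4D\sqrt t}.\tag{14}$$

*Liability.* If $\ell>\mu/2$, the claimed bound is immediate. So let $V\ge\mu/2$. The worst history within a period has exhausted the quota. After month $j$ of a period, the expected liability therefore equals the expected useful volume in the rest of that period, which is at least $(tV-j\mu)^+$. Hence
$$W\ge\frac\mu t\sum_{j=1}^t\Big(\frac t2-j\Big)^+\ge\frac{\mu(t-2)}8 .$$
Substituting $t\le2+8W/\mu$ into (14) completes the proof. ∎

## Appendix G: Proof of Theorem 4

*Part (a).* For a fixed demand type, IC makes $U$ convex in $\alpha$, with subgradient $V$. Let $\bar U(\alpha)$ and $\bar V(\alpha)$ be averages over demand types. Then $\bar U(\alpha)=\bar U(\alpha_0)+\int_{\alpha_0}^\alpha\bar V$.

Integrate by parts in (3), as in [5], and use $\Pi_0=\mathbb E[(\nu-c)^+]\,\mathbb E\mu$. The loss $\Delta=\Pi_0-\Pi$ satisfies
$$\Delta\ge\bar U(\alpha_0)+\mathbb E\big[(\nu-c)^+\ell+(c-\nu)^+V+\kappa W\big],\tag{15}$$
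and all terms on the right are nonnegative.

Fix $\eta>0$ so small that $[p-\eta,p+2\eta]\subset[\alpha_0,\alpha_1]$ and
$$4\eta\,\mathbb E\mu/p\le\rho_0\gamma_0\,\mathbb P(\mathcal T)/2 .$$
On $[\alpha_0,p-\eta]$, the function $(c-\nu)k$ is at least some $c_\eta>0$. By (15), for every $\alpha\le p+2\eta$,
$$\bar U(\alpha)\le\Delta+\Delta/c_\eta+3\eta\,\mathbb E\mu .$$
If $\Delta(1+1/c_\eta)\ge\eta\,\mathbb E\mu$, the loss is at least a positive constant and we are done.

Otherwise $\bar U(\alpha)\le4\eta\,\mathbb E\mu$ for all $\alpha\in[p+\eta,p+2\eta]$. Apply Lemma 2 to the consumers with one such valuation. It gives
$$\mathbb E[\rho\gamma\mid\alpha]\le\rho_0\gamma_0\,\mathbb P(\mathcal T)/2 .$$
By Markov's inequality, the demand types in $\mathcal T$ with $\gamma\le\gamma_0$ have probability at least $\mathbb P(\mathcal T)/2$.

So a fixed positive fraction of consumers satisfy both $\nu-c\ge\nu(p+\eta)-c>0$ and the bounds of Lemma 7. Insert those bounds in (15). Then apply (12), or $W\le b$ in the bounded model. This gives all four lower bounds.

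*Part (b).* Since $p>c$ and $W\le b$, a consumer who buys $\hat r\ge0$ yields at least $(p-c)\hat r-\kappa b$. For $\alpha>p$ put $\varepsilon=1-p/\alpha$. Consumers with $0<\varepsilon<1/b$ have probability $O(1/b)$.

For $\varepsilon\ge1/b$, apply Lemma 6 with $e^{sb}=1+1/\varepsilon$. With (11) and $N\ge b^3$, it gives
$$\hat r\ge\mu-2d_s-\frac{2b}{\varepsilon N}\ge\mu-\frac{D^2\ln(1+1/\varepsilon)}{4b}-\frac2b .$$
The logarithm is integrable because $k$ is bounded, and $\alpha$ is independent of demand. Hence $\Pi\ge\Pi_0-O(1/b)-\kappa b$. Take $b=\kappa^{-1/2}$, or $\kappa=0$ in the bounded model. ∎
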